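# Computation of Graphical Derivative for Normal Cone Mappings under a Hölder Error Bound: The Sharp Exponent 3/4 for Polyhedral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the set $\Gamma=\{x\in\mathbb R^n\mid q(x)\in\Theta\}$, with $q$ of class $C^2$ and $\Theta$ polyhedral convex, and let $r(x)$ be the distance from $q(x)$ to $\Theta$. The graphical derivative of the normal cone mapping $N_\Gamma$ is known explicitly under metric subregularity, that is, when $d_\Gamma=O(r)$ near the reference point. We first prove that the same formula holds as soon as $d_\Gamma=o(r^{3/4})$. This is sharp: for a concave gauge $\psi$, the bound $d_\Gamma=O(\psi(r))$ guarantees the formula for all such systems if and only if $\psi(s)=o(s^{3/4})$. We also give exact formulae when $\nabla q$ is only Lipschitz continuous and, under an additional error estimate, when $\Theta$ is a parabolically derivable and parabolically regular convex set. Finally, in the polyhedral $C^2$ case, we characterize the isolated calmness of amply parameterized generalized equations under the new condition.

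**Key Words.** Graphical Derivative, Normal Cone Mapping, Hölder Error Bound, Generalized Equation, Isolated Calmness

## 1 Introduction

The graphical derivative linearizes a set-valued mapping by replacing its graph with a tangent cone. For the normal cone mapping of a feasible set it is a second-order object. It governs the sensitivity of stationary points and their isolated calmness [4, 18], so one wants to express it through the constraint data under assumptions as weak as possible.

We study this problem for $\Gamma:=\{x\mid q(x)\in\Theta\}$ at a point $\bar x\in\Gamma$ and a normal $\bar x^*\in N_\Gamma(\bar x)$. For $q\in C^2$ and polyhedral convex $\Theta$, the formula in question is
$$DN_\Gamma(\bar x|\bar x^*)(v)=\big\{\nabla^2(\lambda^Tq)(\bar x)v\mid\lambda\in\Lambda(v)\big\}+N_K(v).\tag{1.1}$$
Here $K$ is the critical cone, and $\Lambda(v)$ is the set of Lagrange multipliers that maximize $v^T\nabla^2(\lambda^Tq)(\bar x)v$.

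Under metric regularity, (1.1) follows from results of Rockafellar and Wets [18]. Gfrerer and Outrata [8] and Gfrerer and Mordukhovich [6] obtained it under the metric subregularity constraint qualification (MSCQ) together with a supplementary condition. Chieu and Hien [3, Theorem 3.2] then showed that MSCQ alone is enough; see also [1, 9]. Later work enlarged the class of sets $\Theta$. Hang, Mordukhovich and Sarabi [10] treated the second-order cone, Gfrerer and Mordukhovich [7] the $C^2$-cone reducible sets, and Mohammadi, Mordukhovich and Sarabi [13] the parabolically regular convex sets. All these results assume MSCQ, which is the linear error bound $d_\Gamma(x)\le\kappa r(x)$ for the residual $r(x):=d_\Theta(q(x))$.

Hölder error bounds are well studied in their own right [11]. The related penalties of lower order were used to derive first- and second-order necessary optimality conditions by Yang and Meng [20] and by Meng and Yang [12], where the orders $1/2$ and $2/3$ play a special role. We know of no earlier proof of (1.1) from an error bound of order less than one.

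Our purpose is to determine which error bounds imply (1.1). For polyhedral $\Theta$ and $q\in C^2$ we prove the following.

- Formula (1.1) holds if $d_\Gamma(x)=o(r(x)^{3/4})$ as $x\to\bar x$ (Theorem 3.5). This covers sets that have no description satisfying MSCQ (Example 3.7).
- No concave gauge other than those of order $o(s^{3/4})$ guarantees (1.1) (Theorem 3.8). With $O(r^{3/4})$, the formula already fails for three polynomial inequalities in $\mathbb R^3$.
- The inclusion "$\supset$" in (1.1) holds if $d_\Gamma=o(r^{2/3})$, and it can fail if $d_\Gamma=O(r^{2/3})$.

The positive results come from Theorem 3.4. That theorem needs only a Lipschitz continuous $\nabla q$, and it applies to the convex sets $\Theta$ of [13]. For such sets it assumes, besides $d_\Gamma=o(r^{3/4})$, the estimate $d_\Gamma(x)\le\kappa r(x)+o(\|x-\bar x\|^3)$. Both hypotheses follow from MSCQ. The second is a consequence of the first when $\Theta$ is polyhedral, but it cannot be omitted for the semidefinite cone.

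Section 2 fixes the notation and the error bound conditions. Section 3 contains the formulae and the examples showing their sharpness. Section 4 treats generalized equations, and Section 5 comments on the scope of the results.

## 2 Preliminaries

We write $d_C$, $\delta_C$ and $\sigma_C$ for the distance, indicator and support functions of a set $C$. The closed ball with centre $x$ and radius $\rho$ is $\mathbb B_\rho(x)$, and $e_i$ is the $i$th unit vector. If $g(v)$ is finite, $\partial g(v)$ is the set of $w^*$ such that $g(u)\ge g(v)+\langle w^*,u-v\rangle$ for all $u$.

**Definition 2.1** ([18]). Let $x\in\Omega\subset\mathbb R^n$. The *tangent cone* $T_\Omega(x)$ consists of all limits of $(x_k-x)/t_k$ with $x_k\in\Omega$ and $t_k\downarrow0$. Its polar is the *regular normal cone* $\widehat N_\Omega(x)$. The *limiting normal cone* $N_\Omega(x)$ consists of all limits of $x_k^*\in\widehat N_\Omega(x_k)$ with $x_k\to x$. Both normal cones are empty at points outside $\Omega$.

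**Definition 2.2** ([18]). The *graphical derivative* $D\Phi(x|y)$ of a set-valued mapping $\Phi$ is the mapping whose graph is $T_{\operatorname{gph}\Phi}(x,y)$. One calls $\Phi$ *proto-differentiable* at $x$ for $y$ if every vector of this cone can be realized along every sequence $t_k\downarrow0$.

Throughout, $\Theta\subset\mathbb R^m$ is closed and convex, $q:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, and $\bar x\in\Gamma=q^{-1}(\Theta)$. We assume that $\nabla q$ is Lipschitz continuous with constant $\ell>0$ on a closed ball $U$ centred at $\bar x$, which is automatic for $q\in C^2$. Put
$$\bar y:=q(\bar x),\qquad A:=\nabla q(\bar x),\qquad r(x):=d_\Theta(q(x)).$$
For $x,x'\in U$ we have
$$\|q(x')-q(x)-\nabla q(x)(x'-x)\|\le\tfrac\ell2\|x'-x\|^2.\tag{2.1}$$
Expanding $q$ at the midpoint and using the convexity of $\Theta$, we get
$$r\big(\tfrac12(x+x')\big)\le\tfrac\ell8\|x'-x\|^2\quad\text{for all }x,x'\in\Gamma\cap U.\tag{2.2}$$

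**Definition 2.3.** Let $0<\gamma<1$ and $j>0$.

(i) Condition $(\mathrm H_\gamma)$ holds at $\bar x$ if for each $\varepsilon>0$ one has $d_\Gamma(x)\le\varepsilon r(x)^\gamma$ on some neighborhood of $\bar x$.

(ii) Condition $(\mathrm E_j)$ holds at $\bar x$ if there is $\kappa>0$ such that $d_\Gamma(x)\le\kappa r(x)+o(\|x-\bar x\|^j)$ as $x\to\bar x$.

MSCQ implies all these conditions. A Hölder error bound $d_\Gamma\le\kappa r^{\gamma'}$ with $\gamma'>\gamma$ implies $(\mathrm H_\gamma)$.

We shall use two classical results: Hoffman's lemma, and Fenchel's duality theorem for the finite convex function $Md_C$, whose conjugate is $\sigma_C+\delta_{\mathbb B_M(0)}$.

**Lemma 2.4** ([2, Theorem 2.200]). *If $\Theta$ is polyhedral, there is $\kappa_0>0$ such that, whenever $P_b:=\{u\mid b+Au\in\Theta\}$ is nonempty,*
$$d_{P_b}(u)\le\kappa_0\,d_\Theta(b+Au)\quad\text{for all }u\in\mathbb R^n.$$

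**Lemma 2.5** ([17, Corollary 31.2.1]). *Let $C\subset\mathbb R^m$ and $D\subset\mathbb R^n$ be nonempty closed convex sets, $B$ an $m\times n$ matrix, and $M\ge0$. For all $y\in\mathbb R^m$ and $x^*\in\mathbb R^n$,*
$$\inf_{h\in D}\big\{Md_C(y+Bh)-\langle x^*,h\rangle\big\}=\max_{\|\mu\|\le M}\big\{\langle\mu,y\rangle-\sigma_C(\mu)-\sigma_D(x^*-B^T\mu)\big\},$$
*where the common value may be $-\infty$.*

## 3 Graphical Derivative of the Normal Cone Mapping

Fix $\bar x^*\in N_\Gamma(\bar x)$ and put
$$\Lambda:=\{\lambda\in N_\Theta(\bar y)\mid A^T\lambda=\bar x^*\},\qquad K:=\{u\mid Au\in T_\Theta(\bar y),\ \langle\bar x^*,u\rangle=0\}.$$
Under $(\mathrm E_2)$ we have $K=T_\Gamma(\bar x)\cap\{\bar x^*\}^\perp$, as in [3]. Indeed, $AT_\Gamma(\bar x)\subset T_\Theta(\bar y)$ always holds. Conversely, $Au\in T_\Theta(\bar y)$ gives $r(\bar x+tu)=o(t)$ and hence $d_\Gamma(\bar x+tu)=o(t)$.

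The second-order behaviour of $q$ is recorded by the quotients
$$Q_t(u):=\frac{q(\bar x+tu)-\bar y-tAu}{t^2},\qquad\nabla Q_t(u)=\frac{\nabla q(\bar x+tu)-A}{t}.$$
Both vanish at $u=0$, and $\nabla Q_t$ is $\ell$-Lipschitz on $(U-\bar x)/t$. Let $J(v)$ be the set of all limits
$$(b,E)=\lim_{k\to\infty}\big(Q_{t_k}(v),\nabla Q_{t_k}(v)\big),\qquad t_k\downarrow0.\tag{3.1}$$
Every sequence $t_k\downarrow0$ has a subsequence along which this limit exists, and the limit is unchanged if $v$ is replaced by $v_k\to v$. If $q\in C^2$, the limit exists along every sequence, and
$$\langle\lambda,b\rangle=\tfrac12v^T\nabla^2(\lambda^Tq)(\bar x)v,\qquad E^T\lambda=\nabla^2(\lambda^Tq)(\bar x)v.\tag{3.2}$$

The second-order behaviour of $\Theta$ is recorded, for $\lambda\in\Lambda$, by
$$g_\lambda(u):=\liminf_{t\downarrow0,\ w\to Au}\frac{\delta_\Theta(\bar y+tw)-t\langle\lambda,w\rangle}{t^2},\qquad W(u):=\{p\mid d_\Theta(\bar y+tAu+t^2p)=o(t^2)\}.$$
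Up to a factor $\frac12$, these are the second subderivative of $\delta_\Theta$ and the inner second-order tangent set. The set $W(u)$ is closed and convex. The definitions give $g_\lambda\ge0$, $g_\lambda(0)=0$, $g_\lambda=\infty$ outside $K$, and $g_\lambda(u)\le-\sigma_{W(u)}(\lambda)$ for $u\in K$. Moreover,
$$W(u)\ne\emptyset,\quad\sigma_{W(u)}(\mu)<\infty\quad\Longrightarrow\quad\mu\in N_\Theta(\bar y).\tag{3.3}$$
To see this, take $p\in W(u)$, $y\in\Theta$, $s>0$, and points $y_t=\bar y+tAu+t^2p+o(t^2)$ in $\Theta$. Then $y_t+st^2(y-y_t)\in\Theta$ for small $t$, so $p+s(y-\bar y)\in W(u)$. Letting $s\to\infty$ gives $\langle\mu,y-\bar y\rangle\le0$.

Our assumption on $\Theta$ is
$$W(u)\neq\emptyset\quad\text{and}\quad g_\lambda(u)=-\sigma_{W(u)}(\lambda)\qquad\text{for all }u\in K,\ \lambda\in\Lambda.\tag{P}$$
By [13, Theorem 3.3], (P) holds if $\Theta$ is parabolically derivable at $\bar y$ in the critical directions and parabolically regular at $\bar y$ for each $\lambda\in\Lambda$.

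If $\Theta$ is polyhedral, or is a cone with $\bar y=0$, then $0\in W(u)$ for $u\in K$. Hence $0\le g_\lambda(u)\le-\sigma_{W(u)}(\lambda)\le0$ on $K$. In these cases
$$\text{(P) holds and }g_\lambda=\delta_K\text{ for every }\lambda\in\Lambda.\tag{3.4}$$

Three lemmas prepare the main results. The first shows that, for polyhedral $\Theta$, a Hölder error bound is a linear one up to a remainder of high order.

**Lemma 3.1.** *If $\Theta$ is polyhedral, then $(\mathrm H_\gamma)$ implies $(\mathrm E_{\gamma/(1-\gamma)})$. In particular, $(\mathrm H_{2/3})$ implies $(\mathrm E_2)$, and $(\mathrm H_{3/4})$ implies $(\mathrm E_3)$.*

**Proof.** Let $\kappa_0$ be as in Lemma 2.4 and fix $\varepsilon>0$. Take $x$ with $t:=\|x-\bar x\|$ so small that $2\ell\kappa_0t\le\frac13$, $\mathbb B_{2t}(\bar x)\subset U$, and $d_\Gamma\le\varepsilon r^\gamma$ on $\mathbb B_{2t}(\bar x)$. Put $\delta:=d_\Gamma(x)\le t$ and choose $z\in\Gamma$ with $\|x-z\|=\delta$.

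Let $x'$ be the projection of $x$ onto the polyhedron
$$P:=\{u\mid q(z)+A(u-z)\in\Theta\}.$$
Since $z\in P$, we have $\|x'-x\|\le\delta$ and $\|x'-z\|\le\delta$. The points $x,x',z$ lie in $\mathbb B_{2t}(\bar x)$, where $\|\nabla q-A\|\le2\ell t$. Therefore
$$\|q(u)-q(z)-A(u-z)\|\le2\ell t\delta\quad\text{for }u\in\{x,x'\}.$$
For $u=x'$ this gives $r(x')\le2\ell t\delta$. For $u=x$ it gives, by Lemma 2.4, $\|x-x'\|\le\kappa_0(r(x)+2\ell t\delta)$. Thus
$$\delta\le\|x-x'\|+d_\Gamma(x')\le\kappa_0r(x)+\tfrac13\delta+\varepsilon(2\ell t\delta)^\gamma.$$
So either $\delta\le3\kappa_0r(x)$ or $\delta\le3\varepsilon(2\ell t\delta)^\gamma$. In both cases
$$d_\Gamma(x)\le3\kappa_0r(x)+(3\varepsilon)^{1/(1-\gamma)}(2\ell t)^{\gamma/(1-\gamma)}.$$
As $\varepsilon$ is arbitrary and $\kappa_0$ does not depend on it, the assertion follows. □

**Lemma 3.2.** *Assume $(\mathrm H_{3/4})$. For each $\varepsilon>0$ there is a neighborhood $V$ of $\bar x$ such that*
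$$\langle x^*,x'-x\rangle\le\varepsilon\|x^*\|\,\|x'-x\|^{3/2}\quad\text{for all }x,x'\in\Gamma\cap V,\ x^*\in N_\Gamma(x).\tag{3.5}$$

**Proof.** Fix $\eta\in(0,1)$. By (2.2) and $(\mathrm H_{3/4})$, there is $\rho\in(0,\frac1{200})$ such that
$$d_\Gamma\big(\tfrac12(x+x')\big)\le\eta\|x'-x\|^{3/2}\quad\text{for all }x,x'\in\Gamma\cap\mathbb B_{3\rho}(\bar x).$$
Let $V:=\operatorname{int}\mathbb B_\rho(\bar x)$, take $x,x'\in\Gamma\cap V$, and put $s:=\|x'-x\|\le\frac1{100}$. Starting from $x_0:=x'$, let $x_{j+1}$ be a point of $\Gamma$ nearest to $\frac12(x+x_j)$.

If $\|x_j-x\|\le s$, then $x_j\in\mathbb B_{3\rho}(\bar x)$ and
$$\|x_{j+1}-x\|\le\big(\tfrac12+\eta s^{1/2}\big)\|x_j-x\|\le\tfrac35\|x_j-x\|.$$
By induction, $\|x_j-x\|\le(3/5)^js$ for all $j$. The vectors $w_j:=2^j(x_j-x)$ therefore satisfy
$$\|w_{j+1}-w_j\|=2^{j+1}\big\|x_{j+1}-\tfrac12(x+x_j)\big\|\le2\eta\,\theta^js^{3/2},\qquad\theta:=2(3/5)^{3/2}<1.$$
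They converge to some $w\in T_\Gamma(x)$ with $\|w-(x'-x)\|\le2\eta s^{3/2}/(1-\theta)$.

For $x^*\in\widehat N_\Gamma(x)$ we have $\langle x^*,w\rangle\le0$, which gives (3.5) with $\varepsilon=2\eta/(1-\theta)$. Since $V$ is open, the inequality passes to limiting normals. □

Under MSCQ, bounded normals at points near $\bar x$ have bounded Lagrange multipliers [3, 9]. The next lemma replaces these by bounded approximate multipliers whose errors are negligible at second order.

**Lemma 3.3.** *Assume $(\mathrm H_{3/4})$, and $(\mathrm E_3)$ with constant $\kappa$. Let $t_k\downarrow0$, let $x_k\in\Gamma$ satisfy $\|x_k-\bar x\|=O(t_k)$, and let $x_k^*\in N_\Gamma(x_k)$ be bounded. Then there are $\lambda_k$ with $\|\lambda_k\|\le\kappa\|x_k^*\|$ such that*
$$\|x_k^*-\nabla q(x_k)^T\lambda_k\|=o(t_k),\qquad0\le\sigma_\Theta(\lambda_k)-\langle\lambda_k,q(x_k)\rangle=o(t_k^3).\tag{3.6}$$

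**Proof.** Let $\|h\|\le t_k^2$, and let $x'$ be a point of $\Gamma$ nearest to $x_k+h$. Then $\|x'-x_k\|\le2t_k^2$. Applying Lemma 3.2, $(\mathrm E_3)$ and (2.1) in turn, we obtain, uniformly in $h$,
$$\begin{aligned}\langle x_k^*,h\rangle&\le\langle x_k^*,x'-x_k\rangle+\|x_k^*\|\,d_\Gamma(x_k+h)\\&\le\kappa\|x_k^*\|\,r(x_k+h)+o(t_k^3)\\&\le\kappa\|x_k^*\|\,d_\Theta\big(q(x_k)+\nabla q(x_k)h\big)+o(t_k^3).\end{aligned}$$
Now use Lemma 2.5 with $C=\Theta$, $D=\mathbb B_{t_k^2}(0)$ and $M=\kappa\|x_k^*\|$. It provides $\lambda_k$ with $\|\lambda_k\|\le\kappa\|x_k^*\|$ and
$$\big[\sigma_\Theta(\lambda_k)-\langle\lambda_k,q(x_k)\rangle\big]+t_k^2\,\|x_k^*-\nabla q(x_k)^T\lambda_k\|\le o(t_k^3).$$
Both summands are nonnegative because $q(x_k)\in\Theta$. This proves (3.6). □

For $v\in K$, let $\Lambda(v,b)$ be the set of maximizers of $\lambda\mapsto\langle\lambda,b\rangle+g_\lambda(v)$ over $\Lambda$, and define
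$$G(v):=\big\{E^T\lambda+w^*\ \big|\ (b,E)\in J(v),\ \lambda\in\Lambda(v,b),\ w^*\in\partial g_\lambda(v)\big\}.$$
Put $G(v):=\emptyset$ for $v\notin K$.

**Theorem 3.4.** *Let $\Theta$ be closed and convex, let $\nabla q$ be Lipschitz continuous near $\bar x$, and let $\bar x^*\in N_\Gamma(\bar x)$. Assume* (P).

(i) *If $(\mathrm E_2)$ holds, then $G(v)\subset DN_\Gamma(\bar x|\bar x^*)(v)$ for all $v$.*

(ii) *If $(\mathrm E_3)$ and $(\mathrm H_{3/4})$ hold, then $\Lambda\ne\emptyset$ and*
$$DN_\Gamma(\bar x|\bar x^*)(v)=G(v)\quad\text{for all }v\in\mathbb R^n.$$
*If moreover $q\in C^2$, then $N_\Gamma$ is proto-differentiable at $\bar x$ for $\bar x^*$.*

**Proof.** For a sequence $t_k\downarrow0$ write $Q_k:=Q_{t_k}$. If $\mu\in\Lambda$ and $\bar x+t_ku_k\in\Gamma$, then
$$-\frac{\langle\bar x^*,u_k\rangle}{t_k}=\langle\mu,Q_k(u_k)\rangle+a_k,\qquad a_k:=-\frac{\langle\mu,q(\bar x+t_ku_k)-\bar y\rangle}{t_k^2}\ge0.\tag{3.7}$$
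If also $u_k\to u$, then $(q(\bar x+t_ku_k)-\bar y)/t_k\to Au$, so
$$\liminf_{k\to\infty}a_k\ge g_\mu(u).\tag{3.8}$$

We begin with (i). Let $v\in K$ and let $v^*=E^T\lambda+w^*\in G(v)$, with $(b,E)$, $\lambda$, $w^*$ as in the definition of $G$. Take any sequence $t_k\downarrow0$ for which (3.1) holds. Put $c:=\ell\|\lambda\|$ and $\nu:=\langle\lambda,b\rangle+g_\lambda(v)$, which is finite by (P). Let $u_k$ minimize
$$\Phi_k(u):=-\frac{\langle\bar x^*,u\rangle}{t_k}-\langle v^*,u\rangle+\frac{c+1}2\|u-v\|^2$$
over the compact set $\{u\mid\bar x+t_ku\in\Gamma\cap U\}$.

By (3.7) and (2.1), $-\langle\bar x^*,u_k\rangle/t_k\ge-\frac c2\|u_k\|^2$. Hence $\Phi_k(u_k)\le\Phi_k(0)$ yields $\|u_k\|\le2\|v^*+(c+1)v\|$. So $\bar x+t_ku_k\in\operatorname{int}U$ for large $k$, and the first-order optimality condition reads
$$\bar x^*+t_k\big(v^*-(c+1)(u_k-v)\big)\in\widehat N_\Gamma(\bar x+t_ku_k).\tag{3.9}$$
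It remains to show that $u_k\to v$.

We first bound the minimal values from above. Fix $z\in\mathbb R^n$ and put $d:=d_{W(v)}(Az+b)$. Since
$$q(\bar x+t_kv+t_k^2z)=\bar y+t_kAv+t_k^2(Az+b)+o(t_k^2),$$
the definition of $W(v)$ gives $r(\bar x+t_kv+t_k^2z)\le t_k^2d+o(t_k^2)$. By $(\mathrm E_2)$, there are $\tilde u_k$ with $\bar x+t_k\tilde u_k\in\Gamma$ and
$$\|\tilde u_k-v-t_kz\|\le\kappa t_kd+o(t_k).$$
Using $\Phi_k(u_k)\le\Phi_k(\tilde u_k)$ and $\langle\bar x^*,v\rangle=0$, we get
$$\limsup_{k\to\infty}\Phi_k(u_k)\le\kappa\|\bar x^*\|\,d_{W(v)}(Az+b)-\langle\bar x^*,z\rangle-\langle v^*,v\rangle.$$
By Lemma 2.5 with $D=\mathbb R^n$, the infimum over $z$ of the first two terms on the right equals
$$\sup\big\{\langle\mu,b\rangle-\sigma_{W(v)}(\mu)\ \big|\ A^T\mu=\bar x^*,\ \|\mu\|\le\kappa\|\bar x^*\|\big\}.$$
By (3.3), every $\mu$ that gives a finite value lies in $\Lambda$. By (P), that value is $\langle\mu,b\rangle+g_\mu(v)\le\nu$. Thus
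$$\limsup_{k\to\infty}\Phi_k(u_k)\le\nu-\langle v^*,v\rangle.\tag{3.10}$$

Now let $u_k\to u$ along a subsequence. Since $\nabla Q_k$ is $\ell$-Lipschitz,
$$\langle\lambda,Q_k(u_k)\rangle\ge\langle\lambda,Q_k(v)\rangle+\langle\nabla Q_k(v)^T\lambda,u_k-v\rangle-\tfrac c2\|u_k-v\|^2.$$
Combine this with (3.7), (3.8) and $g_\lambda(u)\ge g_\lambda(v)+\langle w^*,u-v\rangle$. Along the subsequence we obtain
$$\liminf\Phi_k(u_k)\ge\nu+\langle E^T\lambda+w^*,u-v\rangle-\langle v^*,u\rangle+\tfrac12\|u-v\|^2=\nu-\langle v^*,v\rangle+\tfrac12\|u-v\|^2.$$
By (3.10), $u=v$. So $u_k\to v$, and (3.9) shows that $(v,v^*)$ is a tangent vector to $\operatorname{gph}N_\Gamma$, realized along $t_k$. This proves (i).

We turn to (ii). As $(\mathrm E_3)$ implies $(\mathrm E_2)$, only the opposite inclusion is needed. Let $t_k\downarrow0$ and $(v_k,v_k^*)\to(v,v^*)$ satisfy
$$x_k^*:=\bar x^*+t_kv_k^*\in N_\Gamma(x_k),\qquad x_k:=\bar x+t_kv_k.$$
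Take $\lambda_k$ from Lemma 3.3. After passing to a subsequence, $\lambda_k\to\lambda$ and (3.1) holds for some $(b,E)\in J(v)$. Passing to the limit in (3.6) gives $\lambda\in\Lambda$. The choice $v_k=v_k^*=0$ shows, in particular, that $\Lambda\ne\emptyset$.

Since $\nabla q(x_k)=A+t_k\nabla Q_k(v_k)$, the first relation in (3.6) gives
$$w_k^*:=\frac{A^T\lambda_k-\bar x^*}{t_k}=v_k^*-\nabla Q_k(v_k)^T\lambda_k+o(1)\ \longrightarrow\ w^*:=v^*-E^T\lambda.$$
Put $\alpha_k:=-\langle\bar x^*,v_k\rangle/t_k$. For $u\in K$ and $p\in W(u)$, choose $y_k=\bar y+t_kAu+t_k^2p+o(t_k^2)$ in $\Theta$. The second relation in (3.6) and $\langle\bar x^*,u\rangle=0$ imply
$$o(1)\ge\frac{\langle\lambda_k,y_k-q(x_k)\rangle}{t_k^2}=\alpha_k+\langle w_k^*,u-v_k\rangle+\langle\lambda_k,p-Q_k(v_k)\rangle+o(1).$$
Let $k\to\infty$, take the supremum over $p\in W(u)$, and use (P). This yields
$$\limsup_{k\to\infty}\alpha_k\le\langle\lambda,b\rangle+g_\lambda(u)-\langle w^*,u-v\rangle,$$
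which is trivially true for $u\notin K$ as well. On the other hand, (3.7) and (3.8) give $\liminf\alpha_k\ge\langle\mu,b\rangle+g_\mu(v)$ for each $\mu\in\Lambda$. Therefore
$$\langle\mu,b\rangle+g_\mu(v)+\langle w^*,u-v\rangle\le\langle\lambda,b\rangle+g_\lambda(u)\quad\text{for all }\mu\in\Lambda,\ u\in\mathbb R^n.$$
Taking $\mu=\lambda$ and $u=0$ shows that $g_\lambda(v)<\infty$, so $v\in K$. Taking $u=v$ shows that $\lambda\in\Lambda(v,b)$. Taking $\mu=\lambda$ with arbitrary $u$ shows that $w^*\in\partial g_\lambda(v)$. Hence $v^*\in G(v)$.

Finally, if $q\in C^2$, every sequence $t_k\downarrow0$ is admissible in the proof of (i). This gives proto-differentiability. □

We can now state the main result of the paper.

**Theorem 3.5.** *Let $\Theta$ be polyhedral convex, let $\nabla q$ be Lipschitz continuous near $\bar x$, and let $\bar x^*\in N_\Gamma(\bar x)$. If $d_\Gamma(x)=o(r(x)^{3/4})$ as $x\to\bar x$, then $K=T_\Gamma(\bar x)\cap\{\bar x^*\}^\perp$ and, for all $v\in\mathbb R^n$,*
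$$DN_\Gamma(\bar x|\bar x^*)(v)=\Big\{E^T\lambda\ \Big|\ (b,E)\in J(v),\ \lambda\in\operatorname*{argmax}_{\mu\in\Lambda}\langle\mu,b\rangle\Big\}+N_K(v).\tag{3.11}$$
*If in addition $q\in C^2$, this is formula* (1.1), *and $N_\Gamma$ is proto-differentiable at $\bar x$ for $\bar x^*$.*

*The inclusion "$\supset$" in* (3.11) *holds under the weaker condition $d_\Gamma(x)=o(r(x)^{2/3})$.*

**Proof.** By (3.4), condition (P) holds and $G(v)$ is the right-hand side of (3.11). Apply Lemma 3.1 and Theorem 3.4, and use (3.2) when $q\in C^2$. □

**Remark 3.6.** Producing tangent vectors from an auxiliary proximal problem and a parabolic arc, as in part (i) of Theorem 3.4, is the method of Gfrerer and Outrata [8] and Chieu and Hien [3]. Duality over second-order tangent sets is used in [2, 13]. Inequality (3.5) is a Hölder analogue of Federer's estimate for sets of positive reach [5], in the spirit of Shapiro's $O(m)$-convexity [19].

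The new ingredients are Lemma 3.1 and the test at distance $t^2$ in Lemma 3.3. They explain the exponent. A bound of order $\gamma$ produces the two errors $t^{\gamma/(1-\gamma)}$ and $(t^2)^{2\gamma}$, and both equal $t^3$ at $\gamma=3/4$.

One family of examples shows both that Theorem 3.5 goes beyond MSCQ and that its exponent cannot be lowered.

**Example 3.7.** Let $\Theta:=\mathbb R^3_-$, $\bar x:=0\in\mathbb R^3$, $\bar x^*:=e_3$, and
$$q(x):=\big(-x_1,\ x_3,\ x_1x_3-x_2^2+\beta(x_1)\big),$$
where $\beta\in C^2$ and $\beta(0)=\beta'(0)=\beta''(0)=0$. Then
$$\Lambda=\{(0,1,\tau)\mid\tau\ge0\},\qquad K=\mathbb R_+\times\mathbb R\times\{0\}.$$
For $v\in K$ we have $\nabla^2q_3(0)v=(0,-2v_2,v_1)$ and $v^T\nabla^2q_3(0)v=-2v_2^2$. So $\tau v_2=0$ on $\Lambda(v)$, and the right-hand side of (1.1) equals $N_K(v)$. At $v=e_1$ it is $\mathbb Re_3$.

To estimate $d_\Gamma$, let $x$ be near $0$ and let $x'$ be its projection onto $\{x_1\ge0,\ x_3\le0\}$. Then $\|x-x'\|\le r(x)$, and $\rho:=r(x')\le Cr(x)$ for a constant $C\ge1$. If $\rho=0$, then $d_\Gamma(x)\le r(x)$. Otherwise $\rho=q_3(x')\le\beta(s)$ with $s:=x_1'>0$, and lowering $x_3'$ by $\rho/s$ gives a point of $\Gamma$. In that case
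$$d_\Gamma(x)\le r(x)+\rho/s,\qquad0<\rho\le\min\{Cr(x),\beta(s)\}.\tag{3.12}$$
For $\beta(s)=s^p$ with an integer $p\ge3$, we have $\rho/s\le\rho^{1-1/p}$, so $d_\Gamma=O(r^{1-1/p})$.

*Case 1: $\beta(s)=s^p$ with $p\ge5$.* Here $(\mathrm H_{3/4})$ holds, so (1.1) is valid. However, no description of $\Gamma$ by a closed convex set and a mapping with locally Lipschitz derivative satisfies MSCQ at $0$.

Indeed, the points $(t,\pm t^{p/2},0)$ lie in $\Gamma$. By (2.2), such a description would give $d_\Gamma(te_1)=O(t^p)$. But $q_3(te_1)=t^p$ and $\|\nabla q_3\|=O(t)$ on $\mathbb B_{2t}(0)$, so $d_\Gamma(te_1)\ge ct^{p-1}$ for some $c>0$. Thus the theorems of [3, 7, 13] do not apply to this set, however it is reformulated.

*Case 2: $\beta(t_k)=t_k^4$ and $\beta'(t_k)=o(t_k^2)$ for some $t_k\downarrow0$.* The points $x_k:=(t_k,t_k^2,0)$ lie in $\Gamma$ and satisfy $q_3(x_k)=0$. Hence
$$t_k^{-1}\nabla q_3(x_k)=\big(\beta'(t_k)/t_k,\ -2t_k,\ 1\big)\in\widehat N_\Gamma(x_k).$$
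It follows that $-2e_2\in DN_\Gamma(0|e_3)(e_1)$, so (1.1) fails. This applies to $\beta(s)=s^4$, for which $d_\Gamma=O(r^{3/4})$.

**Theorem 3.8.** *Let $\psi:[0,\infty)\to[0,\infty)$ be concave with $\psi(0)=0$. The following assertions are equivalent.*

(i) *$\psi(s)=o(s^{3/4})$ as $s\downarrow0$.*

(ii) *Formula* (1.1) *holds for all $\bar x^*\in N_\Gamma(\bar x)$ and all $v$ whenever $\Theta$ is polyhedral convex, $q\in C^2$, and $d_\Gamma\le\kappa\psi(r)$ near $\bar x$ for some $\kappa>0$.*

**Proof.** Theorem 3.5 shows that (i) implies (ii).

Suppose that (i) fails. Then there are $c>0$ and $t_k\in(0,1)$ with $t_{k+1}\le t_k/4$ and $\psi(t_k^4)\ge ct_k^3$. Choose a smooth function $\chi:\mathbb R\to[0,1]$ supported in $[\frac12,\frac32]$ with $\chi(1)=1$, and put
$$\beta(s):=\sum_kt_k^4\,\chi(s/t_k).$$
The summands have disjoint supports, and $\beta^{(j)}(s)=O(|s|^{4-j})$ for $j=0,1,2$. So $\beta$ is admissible in Example 3.7. Since $\beta(t_k)=t_k^4$ and $\beta'(t_k)=0$, Case 2 shows that (1.1) fails.

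It remains to verify the error bound. The function $\psi$ is nondecreasing, and $\psi(s)/s$ is nonincreasing. In (3.12), the inequality $\beta(s)\geq\rho>0$ gives an index $k$ with $s\ge t_k/2$ and $\rho\le t_k^4$. Then $\psi(\rho)\ge\rho\,\psi(t_k^4)/t_k^4\ge c\rho/t_k$, whence
$$\frac\rho s\le\frac2c\,\psi(\rho)\le\frac2c\,\psi(Cr(x))\le\frac{2C}c\,\psi(r(x)).$$
Also $\psi(1)>0$, and $r(x)\le\psi(r(x))/\psi(1)$ when $r(x)\le1$. Thus $d_\Gamma\le\kappa\psi(r)$ near $0$ for some $\kappa$, and (ii) fails. □

The exponent $2/3$ in Theorem 3.5 cannot be lowered either.

**Example 3.9.** Let $\Theta:=\mathbb R^3_-$, $q(x_1,x_2):=(-x_1,\ x_2,\ x_1x_2+x_1^3)$, $\bar x:=0$ and $\bar x^*:=e_2$. The argument leading to (3.12) gives $d_\Gamma=O(r^{2/3})$. Here $\Lambda=\{(0,1,\tau)\mid\tau\ge0\}$ and $K=\mathbb R_+\times\{0\}$, so the right-hand side of (1.1) at $v=e_1$ is $\mathbb Re_2$.

However, $\Gamma=\{x\mid x_1\ge0,\ x_2\le-x_1^2\}$. Its normals at boundary points with $x_1>0$ are the nonnegative multiples of $(2x_1,1)$. Therefore $DN_\Gamma(0|e_2)(e_1)=2e_1+\mathbb Re_2$, and neither inclusion in (1.1) holds.

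The last example shows that polyhedrality is essential in Lemma 3.1 and that $(\mathrm E_3)$ cannot be omitted from Theorem 3.4(ii). For the semidefinite cone and $C^2$ data, no Hölder exponent below one suffices by itself.

**Example 3.10.** Let $\Theta$ be the cone of positive semidefinite $2\times2$ matrices, with the Frobenius norm. Fix $\varepsilon>0$ and put
$$q(x):=\begin{pmatrix}x_2&|x_1|^{2+\varepsilon}\\|x_1|^{2+\varepsilon}&|x_1|^{2+2\varepsilon}\end{pmatrix},\qquad\bar x:=0,\quad\bar x^*:=-e_2.$$
Then $q\in C^2$, $\nabla^2q(0)=0$, and $\Gamma=\{x\mid x_2\ge x_1^2\}$.

Let $x\notin\Gamma$ be near $0$, and put $\delta:=x_1^2-x_2\ge d_\Gamma(x)$. For $\xi:=(|x_1|^\varepsilon,-1)$ we have $\xi^Tq(x)\xi=-|x_1|^{2\varepsilon}\delta$, so $r(x)\ge|x_1|^{2\varepsilon}\delta/2$. If $\delta\le2x_1^2$, this gives $r(x)\ge(\delta/2)^{1+\varepsilon}$. Otherwise $r(x)\ge-x_2>\delta/2$. Hence $d_\Gamma\le2r^{1/(1+\varepsilon)}$ near $0$.

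By (3.4), condition (P) holds and $G(e_1)=N_K(e_1)=\mathbb Re_2$. Yet $DN_\Gamma(0|-e_2)(e_1)=2e_1+\mathbb Re_2$.

## 4 Application to Generalized Equations

Let $F:\mathbb R^n\times\mathbb R^s\to\mathbb R^n$ be continuously differentiable, and consider the solution mapping
$$S(\omega):=\{x\mid0\in F(x,\omega)+N_\Gamma(x)\}.$$
Fix $\bar x\in S(\bar\omega)$ and put $\bar x^*:=-F(\bar x,\bar\omega)$. The mapping $S$ is *isolated calm* at $\bar\omega$ for $\bar x$ if, for some $\kappa>0$, one has $\|x-\bar x\|\le\kappa\|\omega-\bar\omega\|$ for all $(\omega,x)\in\operatorname{gph}S$ near $(\bar\omega,\bar x)$. This is equivalent to $DS(\bar\omega|\bar x)(0)=\{0\}$ by [4, Theorem 4E.1].

The following result was proved under MSCQ in [3, Theorems 4.1 and 4.6]. We write $L_\lambda:=\nabla_xF(\bar x,\bar\omega)+\nabla^2(\lambda^Tq)(\bar x)$.

**Theorem 4.1.** *Let $\Theta$ be polyhedral convex, let $q\in C^2$, and assume $(\mathrm H_{3/4})$. Then, for all $z\in\mathbb R^s$,*
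$$DS(\bar\omega|\bar x)(z)\subset\big\{v\ \big|\ \exists\lambda\in\Lambda(v):\ 0\in\nabla_\omega F(\bar x,\bar\omega)z+L_\lambda v+N_K(v)\big\}.\tag{4.1}$$
*Consequently, $S$ is isolated calm at $\bar\omega$ for $\bar x$ provided that*
$$\lambda\in\Lambda(v),\quad0\in L_\lambda v+N_K(v)\quad\Longrightarrow\quad v=0.\tag{4.2}$$
*If the parameterization is ample, meaning that $\nabla_\omega F(\bar x,\bar\omega)$ is surjective, then* (4.1) *is an equality and* (4.2) *is also necessary for isolated calmness.*

**Proof.** We follow [3]. One has $\operatorname{gph}S=\varphi^{-1}(\operatorname{gph}N_\Gamma)$ for $\varphi(\omega,x):=(x,-F(x,\omega))$. So $T_{\operatorname{gph}S}(\bar\omega,\bar x)$ is contained in the preimage of $T_{\operatorname{gph}N_\Gamma}(\bar x,\bar x^*)$ under $\nabla\varphi(\bar\omega,\bar x)$.

By [18, Exercise 6.7], equality holds when $\nabla\varphi(\bar\omega,\bar x)$ is surjective, which is the case if $\nabla_\omega F(\bar x,\bar\omega)$ is. Now insert (1.1), valid by Theorem 3.5, and apply the criterion for isolated calmness. □

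For $F(x,\omega)=\nabla f(x)-\omega$ with $f\in C^2$, Theorem 4.1 characterizes the isolated calmness of the stationary points of $f-\langle\omega,\cdot\rangle$ on $\Gamma$. The threshold $3/4$ is sharp for this conclusion too.

**Example 4.2.** Take the system of Example 3.7 with $\beta(s)=s^4$, so that $d_\Gamma=O(r^{3/4})$. Let $f(x):=2x_1x_2+\frac12x_2^2-x_3$ and $\bar\omega:=0$. The premise of (4.2) becomes
$$-(2v_2,\ 2v_1+v_2,\ 0)\in N_K(v).$$
It forces $v_3=0$, $2v_1+v_2=0$ and $v_1v_2=0$. So $v=0$, and (4.2) holds.

Nevertheless, the normal $(4t^2,-2t,1)$ to $\Gamma$ at $(t,t^2,0)$ shows that
$$(t,t^2,0)\in S(6t^2,t^2,0)\quad\text{for all }t>0.$$
Thus $S$ is not isolated calm at $0$ for $0$.

## 5 Concluding Remarks

For polyhedral $\Theta$ and $C^2$ data, Theorem 3.8 identifies all concave gauges whose error bounds guarantee (1.1). The condition $d_\Gamma=o(r^{3/4})$ is optimal in this sense; we do not claim that it is necessary for each individual system.

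The usual link between second subderivatives and graphical derivatives requires prox-regularity [14], and the calculus of [13] requires MSCQ. The proof above replaces both by the approximate multipliers of Lemma 3.3. For nonpolyhedral $\Theta$ it needs (P) and $(\mathrm E_3)$ in addition to $(\mathrm H_{3/4})$. The obstruction in Example 3.10 uses data of limited smoothness, and we leave open whether some Hölder exponent below one suffices for semidefinite constraints with analytic data. It would also be useful to know whether the stability results of [15, 16] have counterparts under Hölder error bounds.
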